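# On the Tuning of KKL and [KKL+PEB] Observers for Single-Output Control Systems: A Dichotomy and a Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kazantzis-Kravaris-Luenberger (KKL) observer, the parameter estimation-based observer and their combination rest on one partial differential equation, which contains a matrix regarded as a tuning parameter. We determine when this matrix can actually be tuned. We consider analytic, strongly accessible systems with $n\ge2$ states and one output, and analytic transformations that depend only on the state. The conclusions are local, around generic points. The equation has nontrivial solutions either for at most $n^3$ eigenvalues or for all of them. Arbitrarily fast KKL observers exist if and only if the system embeds into a linear system with input-output injection whose output is read with an output-dependent time shift. This class is strictly larger than the class of systems immersible into the classical observer form. An embedding of dimension at most $n+1$ always suffices, and dimension $n$ does not.

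## I. Introduction and Problem Formulation

Consider the system
$$
\dot x=f(x,u),\qquad y=h(x)\in\mathbb R, \tag{1}
$$
where $x$ lies in a connected open set $X\subset\mathbb R^n$, $n\ge 2$, $u\in U\subset\mathbb R^m$, and $h$ is not constant. All mappings are analytic in $x$ or $y$ for each fixed $u$.

Yi, Ortega and Zhang [1] study observers built on the partial differential equation (PDE)
$$
\nabla\phi^\top(x)f(x,u)=\Lambda\phi(x)+B(h(x),u). \tag{2}
$$
We call a real solution $(\phi,\Lambda,B)$ a *design* if $x\mapsto(\phi(x),h(x))$ is injective. The filter $\dot\xi=\Lambda\xi+B(y,u)$ has the error dynamics $\dot e=\Lambda e$, where $e=\xi-\phi(x)$. Three choices of $\Lambda$ are of interest.

- A Hurwitz $\Lambda$ gives the KKL observer (KKLO) [2], [3].
- $\Lambda=0$, together with an estimator for the constant error, gives the parameter estimation-based observer (PEBO) [4].
- $\Lambda=\operatorname{diag}(\Lambda_L,0)$, with $\Lambda_L$ Hurwitz, gives the [KKL+PEB]O of [1].

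In [1], $\Lambda$ is presented as a tuning matrix. Yet the same paper exhibits a plant that needs both a zero and a nonzero eigenvalue. This suggests the following question. *Which plants let the designer choose $\Lambda$, and how much choice do the others leave?*

For autonomous systems, almost any sufficiently fast spectrum of suitable size can be used under a distinguishability condition [3]. With inputs, the general existence results for KKLO [5] and PEBO [6] let $\phi$ depend on time and on the input signal, so they do not apply to (2). The known sufficient condition for free assignment in (2) is equivalence to the linear observer form with output injection [7], [8], or immersion into it [9], [10]. Linear embeddings of controlled systems without output injection are characterized, in discrete time, in [11]. We know of no earlier necessary and sufficient condition for free assignment in (2).

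For strongly accessible systems (1), and locally around generic points, we make three contributions.

- **(C1)** We prove that arbitrarily fast designs exist exactly for the systems that embed into a *shifted observer form*. We give these designs explicitly, and show that the form is strictly more general than the classical one.
- **(C2)** We prove that the order of the form can be taken to be at most $n+1$, and give a system for which order $n$ is impossible.
- **(C3)** We prove that a plant accepts either an explicitly bounded number of eigenvalues or all of them.

Section II fixes the assumptions. Section III introduces the form and states the main results, which are proved in Section IV. Section V gives three examples and Section VI concludes.

## II. Preliminaries

### A. Assumptions

The strong accessibility rank condition [12] is assumed throughout.

**A1** The vector fields $\partial_t+f(\cdot,u)$, $u\in U$, generate a Lie algebra of rank $n+1$ at some point of $\mathbb R\times X$.

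The observability rank condition is used only where stated.

**A2** The differentials of $h$ and of its iterated Lie derivatives along the fields $f(\cdot,u)$ have rank $n$ at some point.

A property holds *locally* if it holds on a neighbourhood of each point of an open dense subset of $X$. By analyticity, our hypotheses pass to every connected open subset. It is therefore enough to prove each local conclusion on *one* nonempty open set, and we shrink $X$ freely.

Let $\rho$ be the generic rank of the distribution spanned by the fields $f(\cdot,u)-f(\cdot,u')$, and set
$$
N:=\rho n^2 .
$$
We have $1\le\rho\le n$, and $\rho\le m$ for input-affine systems.

A number $\lambda\in\mathbb C$ is *admissible* if (2), with $\Lambda=\lambda$, has a complex scalar solution such that $d\phi\wedge dh\not\equiv0$. This excludes solutions that are locally functions of $y$.

### B. Two standard facts

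Fix any $u^0\in U$ and put $f_0=f(\cdot,u^0)$. Choose generically independent fields $g_j=f(\cdot,u^j)-f_0$, $j=1,\dots,\rho$. Define
$$
\Delta_1=\operatorname{span}\{g_j\},\qquad \Delta_{i+1}=\Delta_i+[f_0,\Delta_i]+\sum_j[g_j,\Delta_i].
$$

**F1** Generically, $\operatorname{rank}\Delta_i\ge\min\{n,\rho+i-1\}$.

Indeed, $\partial_t+f_0,g_1,\dots,g_\rho$ generically span the same distribution as the fields in **A1**. Hence the ranks increase strictly until they reach $n$.

**F2** If $L_{g_j}L_{f_0}^i\varphi=0$ for all $j$ and all $i\le l-1$, then $d\varphi$ annihilates $\Delta_l$. For $l=n$, this forces $\varphi$ to be constant.

Indeed, by induction on $k$, the fields of $\Delta_k$ annihilate $L_{f_0}^i\varphi$ for $i\le l-k$.

## III. The Shifted Observer Form

### A. The form and its observers

A *shifted form of order $d$* for (1) is a mapping $w:X\to\mathbb R^d$ such that, along (1) and for all $u$,
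$$
\dot w=Aw+b(y,u),\qquad c\,e^{-\sigma(y)A}w=\psi(y). \tag{3}
$$
Here $(A,c)$ is a constant observable pair, and $\sigma,\psi$ are scalar functions satisfying
$$
\psi'(y)+\sigma'(y)\,cA\,e^{-\sigma(y)A}w\neq0. \tag{4}
$$
Condition (4) makes $y$ a function of $w$ on small open sets. For constant $\sigma$, (3) is the classical observer form with an output transformation. In general, the linear output is read after following the unforced linear flow backwards for a time $\sigma(y)$.

We call the form *reduced* if $d\ge2$ and, for each $y$, the set $w(h^{-1}(y))$ affinely spans the hyperplane defined in (3).

**Proposition 1.** Let $w$ be a shifted form of order $d$. For $\lambda\in\mathbb C$, put $T_\lambda=c\operatorname{adj}(\lambda I-A)$ and $\pi(\lambda)=\det(\lambda I-A)$. Let $k_\lambda(y)$ be a primitive of $\pi(\lambda)\sigma'e^{\lambda\sigma}\psi$. Then
$$
\begin{aligned}
\phi_\lambda&=T_\lambda e^{\sigma(y)(\lambda I-A)}w-k_\lambda(y),\\
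B_\lambda&=\lambda k_\lambda-\pi(\lambda)e^{\lambda\sigma}\psi+T_\lambda e^{\sigma(\lambda I-A)}b
\end{aligned} \tag{5}
$$
solve (2) with $\Lambda=\lambda$. Moreover:

1. $y$ and the functions $\phi_\lambda$, for any $d-1$ distinct values of $\lambda$, determine $w$.
2. If the form is reduced, every $\lambda$ is admissible.

*Proof.* We have $T_\lambda(\lambda I-A)=\pi(\lambda)c$. Hence (3) gives
$$
T_\lambda e^{\sigma(\lambda I-A)}(\lambda I-A)w=\pi(\lambda)e^{\lambda\sigma}\psi .
$$
The terms of $\dot\phi_\lambda$ containing $\dot y$ therefore cancel. What remains is $T_\lambda e^{\sigma(\lambda I-A)}(Aw+b)=\lambda\phi_\lambda+B_\lambda$.

By observability, the map $z\mapsto(\lambda\mapsto T_\lambda z)$ is an isomorphism from $\mathbb R^d$ onto the polynomials of degree less than $d$. The coefficient of $\lambda^{d-1}$ is $cz$. For $z=e^{-\sigma A}w$, this coefficient is $\psi(y)$, and $T_\lambda z=e^{-\lambda\sigma}(\phi_\lambda+k_\lambda)$. Interpolation proves item 1.

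If $d\ge2$, the vector $z$ with $T_\lambda z\equiv1$ lies in $\ker c$. Thus $T_\lambda$ is not constant on the hyperplane $cz=\psi(y)$, which proves item 2. ∎

### B. Main results

**Proposition 2.** Let (1) satisfy **A1**. If one of the following statements holds on $X$, then all of them hold locally.

- **(a)** For every $\kappa>0$, there is a design whose eigenvalues all have real part less than $-\kappa$.
- **(b)** There are $N+1$ designs with pairwise disjoint spectra.
- **(c)** There is an injective shifted form.
- **(d)** There is an injective shifted form of order at most $n+1$, and of order $n$ if $\rho\ge2$.
- **(e)** Every real $n\times n$ diagonal matrix with distinct diagonal entries is the matrix $\Lambda$ of a design.

**Proposition 3.** Let (1) satisfy **A1**. If more than $N$ numbers are admissible, then locally every complex number is admissible. If in addition **A2** holds, then (a)–(e) hold locally.

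Since (e) provides a KKLO, we obtain the following consequence for the observers of [1].

**Corollary 1.** Let (1) satisfy **A1** and **A2**, and suppose that it has no KKLO on any open subset of $X$. Then there is a set of at most $N$ numbers, fixed by the plant, with the following property. In every [KKL+PEB]O on $X$ with diagonal $\Lambda$, each component of $\phi$ that is not locally a function of $y$ has its eigenvalue in this set.

### C. Remarks

**R1** Under the hypotheses of Corollary 1, if the integrators of the PEBO part cannot be avoided, then the stable poles cannot be tuned continuously either.

**R2** Under **A1** alone, suppose that no open subset carries an injective shifted form. Then (b) fails, so there is a finite maximal family of designs with disjoint spectra. The union of their spectra is a finite set that meets the spectrum of every design on $X$. This limits the decay rate of $\dot e=\Lambda e$, whatever the order of the observer.

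**R3** Implicit output equations $C(y)w=d(y)$ were considered by Guillaume and Rouchon [13], for autonomous systems with dynamics $\dot w=A(y)w+b(y)$. The form (3) is a special case of that structure, with inputs added. Its natural clock is $\tau=t-\sigma(y)$, which differs from the time scaling $d\tau=s(y)\,dt$ of [14].

## IV. Necessity of the Shifted Form

We study the affine spaces spanned by the images, under $\phi$, of the level sets of $h$. Accessibility bounds their dimension and restricts how they move with $y$.

### A. Geometry of the level sets

Let $(\phi,\Lambda,B)$ be any real solution of (2), with $\phi(x)\in\mathbb R^{n_\xi}$. Shrink $X$ to a box in coordinates $(y,\eta)$, and define
$$
\begin{aligned}
F(y)&=\operatorname{span}_{\eta,\eta'}\{\phi(y,\eta)-\phi(y,\eta')\},\\
W(y)&=F(y)+\operatorname{span}_\eta\{\partial_y\phi(y,\eta)\}.
\end{aligned}
$$
By analyticity, these spaces do not change when the box is shrunk further. We may assume that they have constant dimensions and analytic frames.

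Let $\theta(x)$ be the class of $\partial_y\phi(x)$ modulo $F(y)$. Since $\partial_{\eta_i}\phi\in F$, every vector field $v$ satisfies
$$
L_v\phi\in W,\qquad L_v\phi\equiv(L_vh)\,\theta \pmod F. \tag{6}
$$

**Proposition 4.** After shrinking, the following hold.

1. $\Lambda F\subset W$, and $e'(y)\in W(y)$ for every section $e$ of $F$.
2. $\dim W\le N$.
3. $\dim W/F\le1$.

*Proof.* **1)** For the first claim, subtract (2) at two points of a level set and use (6). For the second, differentiate the differences that span $F$.

**2)** By (2), we can write $L_{f_0}\phi=\Lambda\phi+B_0(y)$ and $L_{g_j}\phi=B_j(y)$. For any field $v$,
$$
\begin{aligned}
L_{[f_0,v]}\phi&=(L_{f_0}-\Lambda)L_v\phi-(L_vh)B_0',\\
L_{[g_j,v]}\phi&=L_{g_j}L_v\phi-(L_vh)B_j'.
\end{aligned} \tag{7}
$$
By induction, for $v\in\Delta_i$ the vector $L_v\phi$ is a combination, with scalar coefficients depending on $x$, of
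$$
\Lambda^aB_j^{(l)}(y)\quad(j\ge1,\ a+l\le i-1),\qquad \Lambda^aB_0^{(l+1)}(y)\quad(a+l\le i-2).
$$
By **F1**, $\Delta_n$ has full rank. Hence $\dim W\le\rho\binom{n+1}2+\binom n2\le N$.

**3)** We must show that $\theta$ stays on a line along each level set.

By **F2**, there are $g=g_j$ and a least $r\ge1$ with $L_gL_{f_0}^{r-1}h\not\equiv0$. Put $C=B_j$ and $v_i=\operatorname{ad}_{f_0}^ig$. Then $L_{v_i}h=0$ for $i\le r-2$, and we may assume that $\gamma:=L_{v_{r-1}}h$ does not vanish. If $r=1$, then (6) gives $\gamma\theta\equiv C(y)$, and we are done.

Let $r\ge2$ and put $y_1=L_{f_0}h$. Since $L_{v_{r-2}}y_1=-\gamma$, the function $y_1$ is not constant on any level set. Define
$$
\begin{aligned}
E_i(y)&=\operatorname{span}\{\Lambda^aC^{(l)}(y):a+l\le i\},\qquad E_{-1}=0,\\
p_i(y,y_1)&=\sum_{l=0}^i\binom il y_1^l(-\Lambda)^{i-l}C^{(l)}(y).
\end{aligned}
$$
From (7), for $i\le r-1$,
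$$
L_{v_i}\phi=(L_{f_0}-\Lambda)^iC=p_i+\varepsilon_i, \tag{8}
$$
where $\varepsilon_i$ is a combination of the generators of $E_{i-1}$ with coefficients depending on $x$.

For $i\le r-2$, the left side of (8) lies in $F$. If $E_{i-1}\subset F$, then $p_i\in F$ for an interval of values of $y_1$. All coefficients of $p_i$ then lie in $F$, so $E_i\subset F$. By induction, $E_{r-2}\subset F$.

Working modulo $F$, (6) and (8) now give $\gamma\theta\equiv p_{r-1}$. Next we compute one bracket. The vectors $L_{v_{r-2}}\varepsilon_{r-1}$, $L_{v_{r-1}}\varepsilon_{r-2}$ and $\partial_{y_1}p_{r-2}$ all lie in $E_{r-2}$. Also, $\partial_{y_1}p_{r-1}=(r-1)\partial_yp_{r-2}$. Therefore
$$
L_{[v_{r-2},v_{r-1}]}\phi\equiv-\gamma\,\partial_{y_1}p_{r-1}-\gamma\,\partial_yp_{r-2}=-\frac{r\gamma}{r-1}\,\partial_{y_1}p_{r-1}.
$$
By (6), the left side is a multiple of $\theta$, and hence of $p_{r-1}$. For fixed $y$, the polynomial curve $y_1\mapsto p_{r-1}$ in $\mathbb R^{n_\xi}/F(y)$ is thus parallel to its derivative. It lies on a line through the origin, and so does $\theta$. ∎

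### B. Construction of the form

**Proposition 5.** Let $(\phi,\Lambda,B)$ be a real solution of (2). After shrinking, there is a monic polynomial $q$ of degree at most $N$ for which one of the following holds.

- **(i)** $q(\Lambda)\phi$ is a function of $y$.
- **(ii)** There is a reduced shifted form $w$ such that $y$ and $q(\Lambda)\phi$ are functions of $w$.

*Proof.* By Proposition 4, the operations $e\mapsto\Lambda e$ and $e\mapsto e'$ induce linear maps
$$
\bar\Lambda,\ \bar\partial:\ F(y)\to W(y)/F(y),
$$
whose target has dimension at most one. After shrinking, one of three cases holds for all $y$.

*Case 1: $\bar\Lambda=0$.* Then $F(y)$ is $\Lambda$-invariant.

*Case 2: $\bar\Lambda$ and $\bar\partial$ are linearly independent.* Choose a section $e$ of $F$ with $\Lambda e\in F$ and $e'\notin F$. Then $W=F+\mathbb Re'$ and $\Lambda e'=(\Lambda e)'\in W$. Hence $W(y)$ is $\Lambda$-invariant.

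In both cases, let $q$ be the characteristic polynomial of $\Lambda$ on the invariant space. It depends continuously on $y$ and divides the characteristic polynomial of $\Lambda$, so it is independent of $y$. Since $q(\Lambda)F=0$, we obtain (i).

*Case 3: $\bar\Lambda\ne0$ and $\bar\partial=\sigma'(y)\bar\Lambda$ for some function $\sigma$.* Every section of $F$ satisfies $e'-\sigma'\Lambda e\in F$. Hence $F_0:=e^{-\sigma\Lambda}F(y)$ is a constant subspace. So is
$$
W_0:=e^{-\sigma\Lambda}W(y)=F_0+\Lambda F_0,
$$
and $F_0$ is a hyperplane of $W_0$.

Fix $\eta_0$ and put
$$
\phi_0(y)=\phi(y,\eta_0),\qquad \zeta=e^{-\sigma\Lambda}(\phi-\phi_0)\in F_0,\qquad a(y)=e^{-\sigma\Lambda}\phi_0'\in W_0 .
$$
Equation (2) becomes
$$
\dot\zeta=(1-\sigma'\dot y)\Lambda\zeta-a(y)\dot y+\beta(y,u),\qquad \beta=e^{-\sigma\Lambda}(\Lambda\phi_0+B).
$$
Here $\beta\in W_0$, because all the other terms lie in $W_0$.

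Extend $\Lambda|_{F_0}$ to a linear map $A:W_0\to W_0$, and let $c$ be a functional on $W_0$ with kernel $F_0$. Let $\chi(y)\in W_0$ be a primitive of $e^{\sigma A}a$, and set $w=e^{\sigma A}\zeta+\chi(y)$. Then
$$
\dot w=Aw+\big(e^{\sigma A}\beta-A\chi\big),\qquad ce^{-\sigma A}w=ce^{-\sigma A}\chi=:\psi(y),
$$
which has the shape (3). The left side of (4) equals
$$
c(a+\sigma'\Lambda\zeta)=c\,e^{-\sigma\Lambda}\partial_y\phi .
$$
This is not identically zero, since $W\ne F$. So (4) holds after shrinking.

It remains to make the pair observable. Let $\mathcal N$ be the unobservable subspace of $(A,c)$. It lies in $F_0$, so it is $\Lambda$-invariant. It differs from $F_0$ because $\bar\Lambda\neq0$. Passing to $W_0/\mathcal N$ gives a shifted form of order at least two. It is reduced, because $\zeta$ affinely spans $F_0$ on each level set.

Let $q$ be the characteristic polynomial of $\Lambda|_{\mathcal N}$. Then
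$$
q(\Lambda)\phi=q(\Lambda)\phi_0(y)+e^{\sigma\Lambda}q(\Lambda)\zeta
$$
depends only on $y$ and on $\zeta$ modulo $\mathcal N$. By (4), after shrinking, both are functions of $w$ modulo $\mathcal N$. This proves (ii). ∎

### C. The order of the form

**Proposition 6.** Let $w$ be a reduced shifted form of order $d$ that is an immersion. Then $d\le n+1$, and $d=n$ if $\rho\ge2$.

*Proof.* **1) Removing the shift.** By **A1**, $\tau=t-\sigma(h(x))$ is not a common first integral of the fields $\partial_t+f(\cdot,u)$. We can therefore choose $u^0$, and shrink, so that $\mu:=1-\sigma'L_{f_0}h$ does not vanish. Put
$$
\bar f=f_0/\mu,\qquad \bar g_j=g_j+\sigma'(L_{g_j}h)\bar f .
$$
In the coordinates $(\tau,x)$, the fields $\partial_t+f_0$ and $g_j$ become
$$
\mu(\partial_\tau+\bar f)\qquad\text{and}\qquad\bar g_j-\sigma'(L_{g_j}h)(\partial_\tau+\bar f).
$$
Hence **F1** and **F2** hold for $\bar f,\bar g_j$ and their distributions $\bar\Delta_i$, with the same $\rho$.

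By (3), the vector $\tilde z=e^{-\sigma A}w$ satisfies
$$
L_{f_0}\tilde z=\mu A\tilde z+b_0(y),\qquad L_{g_j}\tilde z=-\sigma'(L_{g_j}h)A\tilde z+b_j(y)
$$
for some $b_0,b_j$. For $z=\tilde z-\int\sigma'b_0\,dy$, substitution gives $L_{\bar f}z=A\tilde z+b_0$ and $L_{\bar g_j}z=b_j$. In the observer canonical basis of $(A,c)$, the component $z_1=cz$ is a function of $y$, and
$$
L_{\bar f}z_i=z_{i+1}+a_i(y),\qquad L_{\bar g_j}z_i=a_{ji}(y), \tag{9}
$$
where $z_i=0$ for $i>d$. Since the form is reduced,
$$
\text{no nontrivial linear combination of }z_2,\dots,z_d\text{ is a function of }y. \tag{10}
$$
In particular $z_1$ is not constant, since otherwise $z_2=-a_1(y)$. After shrinking, $y$ is a function of $z_1$.

Now $w$ is a function of $z$, so $z$ is an immersion. If $z_{l+1}$ is a function of $z_1,\dots,z_l$, then (9) shows that all later components are too. Thus, after shrinking, $z_1,\dots,z_n$ are coordinates. We write $\partial_i=\partial/\partial z_i$.

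**2) First derivatives.** Suppose $d>n$. Put $Z=\operatorname{col}(z_{n+1},\dots,z_d)$ and $R=\partial_nZ$. Let $\ell=(1,0,\dots,0)$, so that $z_{n+1}=\ell Z$. By (9), $L_{\bar f}Z-SZ$ and $L_{\bar g_j}Z$ depend only on $z_1$, where $S$ is the upper shift matrix.

Define the operator $\mathcal D=L_{\bar f}-S+R\ell$. Differentiation with respect to $z_i$ gives
$$
\mathcal D\,\partial_iZ=-\partial_{i-1}Z,\qquad L_{\bar g_j}\partial_iZ=0,\qquad 2\le i\le n. \tag{11}
$$
Hence $\partial_{n-i}Z=(-\mathcal D)^iR$ for $i\le n-1$. If $R$ were constant, $Z$ would be affine in $z_1,\dots,z_n$, contrary to (10). So $R$ is not constant.

The vector $\mathcal D^iR-L_{\bar f}^iR$ is a polynomial in $R,\dots,L_{\bar f}^{i-1}R$. Therefore (11) gives, by induction,
$$
L_{\bar g_j}L_{\bar f}^iR=0,\qquad i\le n-2 .
$$
By **F2**, $dR$ annihilates $\bar\Delta_{n-1}$. By **F1**, this forces $\rho=1$ and $\operatorname{rank}dR=1$ generically. The claim for $\rho\ge2$ follows.

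Choose a component $Z_*$ of $Z$ such that $\alpha:=\partial_nZ_*$ is not constant. After shrinking, $R=R(\alpha)$. The component of $R'(\alpha)$ corresponding to $Z_*$ equals one.

**3) Second derivatives.** Let $H(v,\tilde v)=\sum_{i,j}v^i\tilde v^j\partial_i\partial_jZ$. Differentiating the first identity in (11) once more gives
$$
\mathcal D\,[H(v,\tilde v)]=H([\bar f,v],\tilde v)+H(v,[\bar f,\tilde v])\quad\text{whenever }L_vz_1=0 .
$$
Put $e_i=\operatorname{ad}_{\bar f}^i\partial_n$. By (9), for $i\le n-1$ we have $e_i=(-1)^i\partial_{n-i}$ modulo $\partial_{n-i+1},\dots,\partial_n$. Thus $e_0,\dots,e_{n-1}$ is a frame, and $L_{e_i}z_1=0$ for $i\le n-2$.

The symmetric array $H_{ij}=H(e_i,e_j)$ therefore satisfies
$$
H_{0j}=\alpha_jR',\qquad H_{i+1,j}=\mathcal DH_{ij}-H_{i,j+1}\quad\text{if }\min\{i,j\}\le n-2, \tag{12}
$$
where $\alpha_j=L_{e_j}\alpha$.

Let $s\le n-1$ be the first index with $\alpha_s\not\equiv0$, and shrink so that $\alpha_s$ does not vanish. The recursion applies whenever $i+j\le s$. It gives $H_{ij}=0$ for $i+j<s$, then $H_{i,s-i}=(-1)^i\alpha_sR'$, and then
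$$
H_{i,s+1-i}\equiv(-1)^{i-1}\,i\,\alpha_s\,\mathcal DR'\pmod{R'},\qquad 0\le i\le s+1 .
$$
Since $H_{s+1,0}=H_{0,s+1}$, the vector $\mathcal DR'$ is a multiple of $R'$. Induction on $i$ in (12) now shows that $H_{ij}$ is a multiple of $R'$ for all $i\le n-1$ and all $j$. Consequently,
$$
d(\partial_iZ)=R'(\alpha)\,d(\partial_iZ_*),\qquad i=1,\dots,n. \tag{13}
$$

Apply $d$ to (13) with $i=n-1$. By (11), $\partial_{n-1}Z_*+L_{\bar f}\alpha$ is a function of $\alpha$, so
$$
R''(\alpha)\,d\alpha\wedge dL_{\bar f}\alpha=0 .
$$
If $L_{\bar f}\alpha$ were a function of $\alpha$, then $\bar g_1$ would annihilate every $L_{\bar f}^i\alpha$, and **F2** would make $\alpha$ constant. Hence $R'$ is constant.

By (13), $Z-R'Z_*$ is affine in $z_1,\dots,z_n$. Any component of $Z$ other than $Z_*$ would then contradict (10). Thus $d=n+1$. ∎

### D. Proofs of the main results

*Proof of Proposition 2.* Proposition 1 gives (c)⇒(a) and (d)⇒(e). The implications (d)⇒(c) and (e)⇒(a)⇒(b) are immediate. None of these requires shrinking. It remains to show that (b) implies (d) locally.

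Stack the $N+1$ designs $(\phi_i,\Lambda_i,B_i)$ into one solution of (2), and apply Proposition 5. Since $q$ has at most $N$ roots, some $q(\Lambda_i)$ is invertible. Alternative (i) would make $\phi_i$, and hence $x$, a function of $y$. This is impossible because $n\ge2$.

So (ii) holds, and $(\phi_i,y)$ is a function of $w$. Thus $w$ is injective. By the constant rank theorem it is an immersion after shrinking, and Proposition 6 gives (d). ∎

*Proof of Proposition 3.* Take nontrivial solutions $\phi_i$ for $N+1$ distinct admissible numbers $\lambda_i$. Stack their real and imaginary parts into a real solution $\phi$. Then $\phi_i=l_i\phi$ for complex rows $l_i$ with $l_i\Lambda=\lambda_il_i$.

Apply Proposition 5 and choose $i$ with $q(\lambda_i)\ne0$. The function $l_iq(\Lambda)\phi=q(\lambda_i)\phi_i$ is not a function of $y$, so (ii) holds. By Proposition 1, every number is admissible on the shrunken set.

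Finally, $h$ and all its iterated Lie derivatives are functions of $w$. Under **A2**, $w$ is therefore injective after shrinking, and Proposition 2 applies. ∎

### E. Remarks

**R4** The proofs yield a simple necessary test, which also identifies the shift. Suppose that a reduced shifted form exists and that $(f_0,g,h)$, with $g=g_j$, has relative degree $r\ge2$. Then, locally, there is a function $\nu$ such that
$$
L_gL_{f_0}^{r-1}h=\nu(y)\big(1-\sigma'(y)L_{f_0}h\big)^r. \tag{14}
$$
To see this, put $y_i=L_{f_0}^ih$. Since $y_1$ is not a function of $y$, we have $\mu\not\equiv0$. So (9), whose derivation did not use the immersion property, holds with $\bar g=g$. By induction, for $1\le i\le r-1$, $z_{i+1}$ is a function of $y_0,\dots,y_i$ with $\partial z_{i+1}/\partial y_i=z_1'(y)\mu^{-i-1}$. Hence $L_gz_r=z_1'\mu^{-r}L_gy_{r-1}$, and by (9) this is a function of $y$.

**R5** The passage from (13) to the constancy of $R'$ follows a classical argument of C. Segre on submanifolds whose second fundamental form takes values in a line; see [15].

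## V. Examples

### A. A plant with finitely many eigenvalues

The example of [1, Section V-A] is
$$
\begin{aligned}
\dot x_1&=-x_1^3+e^{x_3}, & \dot x_2&=-x_2+x_1^2+\sin x_1,\\
\dot x_3&=(1+x_1^2)^{-1}+x_1u, & y&=x_1 .
\end{aligned}
$$
It satisfies **A1**, since $g$, $\operatorname{ad}_{f_0}g$ and $\operatorname{ad}^2_{f_0}g$ are generically independent. Here $r=2$ and $L_gL_{f_0}h=y(y_1+y^3)$, which violates (14). So only finitely many eigenvalues are admissible.

A computation along the lines of [1] identifies them. The terms in $u$ force $\phi=k(x_1)x_3+D(x_1,x_2)$. The coefficients of $x_3e^{x_3}$, $e^{x_3}$ and $x_3$ in (2) then give $k'=0$, $\partial_{x_1}D=0$ and $\lambda k=0$. The remaining terms give $D''=0$ and $(\lambda+1)D'=0$. The admissible set is therefore exactly $\{0,-1\}$.

### B. The shift is needed: time to contact

Consider a vehicle that approaches a surface and measures its acceleration and its signed time to contact:
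$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad y=x_1/x_2,\qquad x_1>0>x_2 .
$$
Such measurements arise in monocular distance estimation; see, for instance, [16].

This is a shifted form on the whole domain, with $w=x$, $c=(1,0)$, $\sigma(y)=y$ and $\psi=0$, because $ce^{-yA}x=x_1-yx_2$. Formula (5) gives $\phi_\lambda=e^{\lambda y}x_2$ and the first-order observer
$$
\dot\xi=\lambda\xi+e^{\lambda y}(1-\lambda y)u,\qquad \hat x_2=e^{-\lambda y}\xi,\qquad \hat x_1=y\hat x_2 .
$$
Let $\lambda<0$ be arbitrary and put $\epsilon_0=\xi(0)-\phi_\lambda(x(0))$. Since $y<0$, for as long as the state stays in the domain,
$$
|\hat x_2-x_2|\le e^{\lambda t}|\epsilon_0|,\qquad |\hat x_1-x_1|\le|\lambda|^{-1}e^{\lambda t}|\epsilon_0| .
$$

This plant has no classical observer form of any order. Indeed, for constant $\sigma$, (3) and (4) make $L_gh$ a function of $y$, whereas here $L_gh=-y/x_2$.

### C. The order $n+1$ is needed

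Consider
$$
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=-3x_1x_3-6x_2^2+u,\qquad y=x_1, \tag{15}
$$
which satisfies **A1** and **A2**.

**Proposition 7.** System (15) has an injective shifted form of order four on $\mathbb R^3$. It has none of order three on any open set.

*Proof.* The injective mapping
$$
w=\operatorname{col}\big(x_1,\ \ x_2+\tfrac52x_1^2,\ \ x_3+5x_1x_2+2x_1^3,\ \ 2x_1x_3-x_2^2+6x_1^2x_2\big)
$$
satisfies $w_1=y$ and
$$
\dot w_1=w_2-\tfrac52y^2,\qquad\dot w_2=w_3-2y^3,\qquad\dot w_3=w_4+u,\qquad\dot w_4=2yu .
$$

An injective form of order three would be a diffeomorphism after shrinking, and hence reduced. Then (14) reads $1=\nu(y)(1-\sigma'x_2)^3$, so $\sigma$ is constant. By (4), $\psi'\ne0$. Eliminating the state of the observer canonical form at $u=0$ gives
$$
L_{f_0}^3\psi+L_{f_0}^2a_1+L_{f_0}a_2+a_3=0
$$
for some functions $a_i(y)$. The coefficients of $x_2x_3$, $x_3$ and $x_2^2$ yield
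$$
\psi''=0,\qquad a_1'=3y\psi',\qquad a_1''=6\psi' .
$$
These force $\psi'=0$, a contradiction. ∎

## VI. Concluding Remarks

For analytic, strongly accessible single-output systems, and locally around generic points, we have characterized when the eigenvalues in (2) can be assigned freely. This happens exactly when the plant embeds into the shifted observer form, and one additional state is then enough. An observable plant outside this class accepts at most $\rho n^2$ eigenvalues.

Three questions remain open.

- We do not know the optimal threshold, or whether $\rho n^2$ can be replaced by a bound linear in $n$.
- Item 3 of Proposition 4 uses the scalar output, and the classification for several outputs is not addressed here.
- Our necessity results do not describe singular points, or when the local forms fit together globally.
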